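# A FEW MASKS ARE ENOUGH: CONTROLLING HIDDEN PATH COUPLING FAR FROM COMPATIBILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two reveal schedules can give a masked diffusion model the same training objective and different output distributions. Matching the joint frequencies of every $k$ prediction steps reduces this ambiguity. However, at length $d$ and constant per-token inconsistency, existing guarantees need $k=\Omega(d)$. We prove that polylogarithmic $k$ suffices to reproduce the standard sampler under two conditions. Each position must have a bounded number of partners with which its reveal order matters, and reversing a pair must never change the pair's law completely. The error is in total variation on the whole sequence, and the predictor need not be close to a consistent one. More generally, the output of any value-independent schedule is controlled by the divergence from uniform of polylogarithmically many of its masks. Conversely, every bounded-window predictor with a probability floor and a positive density of order-sensitive pairs needs $k=\Omega(\log d/\log\log d)$. This class includes the population-optimal windowed model of a Markov chain. Dropping the first or the second condition raises the worst-case requirement to $\Theta(d)$ or $\Theta(\sqrt d)$, respectively.

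## 1 INTRODUCTION

A masked diffusion language model learns to predict a hidden token from a random set of visible tokens. To generate, it chains these predictions along a reveal order, which the standard sampler draws uniformly. Learned predictions are generally not the conditionals of one joint distribution, so the law of the order affects the law of the text. Anonymous (2026) showed that the training objective misses part of this effect, which they call *hidden path coupling*. How much must we know about a schedule to know what it generates?

That paper proposes a natural scale. Two schedules are *$k$-matched* if every set of at most $k$ prediction problems occurs together equally often under both. Degree one fixes the training objective, and degree $\lfloor d/2\rfloor$ fixes the entire schedule. In between, its bound for predictions within relative error $\alpha$ of a consistent family is vacuous when $k+1\le\alpha d$. On MDLM-OWT it measures $\alpha>0.999$. The case of interest, a long sequence with constant inconsistency per token, is therefore left open.

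We show that in this regime the required degree can be exponentially smaller. Define the *matching degree* of a predictor as the least $k$ such that every schedule $k$-matched to the uniform one generates within total variation $1/4$ of the standard sampler. Two properties govern its worst case (Table 1). A predictor is *sparse* if each position has boundedly many partners with which the order of two consecutive reveals matters. It is *soft* if the two orders of any such pair give overlapping laws.

**Table 1:** Worst-case matching degree at length $d$, with the sparsity and softness parameters fixed.

| Predictor class | Matching degree |
|---|---|
| soft | $\Theta(d)$ |
| sparse | $\Theta(\sqrt d)$ |
| sparse and soft | $(\log d)^{\Theta(1)}$ |

**Contributions.**

(i) **We prove that polylogarithmically many masks control generation.** The bound covers every value-independent schedule and every finite alphabet. It tolerates approximate matching and approximate sparsity (Theorem 3).

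(ii) **We give a method for bounding an order statistic by observations that do not determine it.** It combines a comparison between permutations and random masks with an entropy exchange argument (Lemmas 6 and 7).

(iii) **We show that no bounded degree suffices, even after optimal training.** For windowed predictors with a floor and many order-sensitive pairs, schedules matched to nearly logarithmic degree can produce asymptotically disjoint outputs (Theorem 8 and Corollary 9).

(iv) **We show that each hypothesis is needed.** The degree becomes polynomial if we remove sparsity, softness, or the uniform reference schedule (Proposition 10).

## 2 Background and Motivation

Existing guarantees for generation accumulate prediction error along the sequence. The masked diffusion objective averages autoregressive losses over uniform orders (Hoogeboom et al., 2022; Ou et al., 2025). Sampling bounds for learned predictors include the total estimation error as an additive term (Dmitriev et al., 2026). Anonymous (2026, Theorem 25) likewise bounds the distance between the outputs of 1-matched schedules by the total excess loss. For $k$-matched schedules, their Equation (35) gives at worst $\sum_{j>k}\binom dj\alpha^j$. Neither bound is informative at constant per-token error and $k=o(d)$.

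Order dependence is nevertheless a per-token effect. Yao (2026) reports likelihood changes of up to 0.49 nats per token across reveal orders. Kim (2026) studies the disagreement between the two orders of a pair as a curl, and Anonymous (2026, Appendix I.4) measures it on a checkpoint. Our hypotheses concern the total variation form of this quantity.

Limited independence offers related ideas but weaker conclusions. Schedules 1-matched to uniform are the min-wise independent permutations of Broder et al. (2000). Bounded independence plus noise fools product tests (Haramaty et al., 2018), but a noisy $k$-wise independent string can remain far from uniform in total variation. We must control every test. For this we use the comparison of noise with erasures due to Samorodnitsky (2016) and Polyanskiy & Wu (2017), together with the fact that one mask constrains all positions at once.

## 3 What a Few Masks Determine

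Can a few intermediate masks determine the output law of a schedule? They can, when the predictor is sparse and soft and the masks look uniform. We use the interface of Anonymous (2026).

**Definition 1 (Schedules, matching and mask divergence).** Fix a finite alphabet. A predictor $q$ specifies a law $q_i(\cdot\mid x_S)$ for every $S\subset[d]$, $i\notin S$ and $x_S$. A schedule $\rho$ is a law on the permutations $\mathfrak S_d$, drawn independently of the tokens. Its output law is

$$Q_\rho=\sum_\pi\rho(\pi)Q_\pi,\qquad Q_\pi(x)=\prod_{r=1}^d q_{\pi_r}(x_{\pi_r}\mid x_{\pi_{<r}}).$$

Write $U$ for the uniform schedule. The $r$th *mask* of $\pi$ is specified by the revealed set $S_r=\{\pi_1,\dots,\pi_r\}$. The *edges* of $\pi$ are the pairs $(S_{r-1},\pi_r)$. Two schedules are *$k$-matched* if every set of at most $k$ edges has the same probability of lying on the sampled order. The *mask divergence* is

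$$\zeta_k(\rho)=\max_{r_1,\dots,r_k}\mathrm{KL}\big(\mathrm{Law}_\rho(S_{r_1},\dots,S_{r_k})\,\big\|\,\mathrm{Law}_U(S_{r_1},\dots,S_{r_k})\big).$$

The indicator of $\{S_r=S\}$ is a sum of edge indicators. Hence $\zeta_k(\rho)=0$ whenever $\rho$ is $k$-matched to $U$.

**Definition 2 (Swap discrepancy).** For $i\ne j$, let

$$\kappa_{ij}=\max_{S\not\ni i,j}\ \max_{x_S}\ \frac12\sum_{x_i,x_j}\big|q_i(x_i\mid x_S)\,q_j(x_j\mid x_{S\cup\{i\}})-q_j(x_j\mid x_S)\,q_i(x_i\mid x_{S\cup\{j\}})\big|.$$

The predictor is *$\eta$-soft* if every $\kappa_{ij}\le1-\eta$. Let

$$\mathrm{Tail}_\Delta(q)=\min_G\sum_{\{i,j\}\notin G}\kappa_{ij},$$

where $G$ ranges over graphs on $[d]$ of maximum degree at most $\Delta$. The predictor is *$\Delta$-sparse* if this tail is zero.

Sparsity restricts inconsistency, and it allows arbitrary dependence. The conditionals of any full-support joint law, called a *compatible* family, have $\kappa\equiv0$.

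Two special cases recur. A predictor is *$G$-local* if $q_i$ depends only on which neighbors of $i$ in $G$ are revealed and on their values. Then $\kappa_{ij}=0$ off $G$. A predictor has *floor $c$* if every prediction dominates $c$ times the uniform law. Then it is $c^2$-soft.

**Theorem 3 (Polylogarithmically many masks control generation).** There is an absolute constant $C$ with the following property. Let $d\ge2$ and $\Delta\ge1$ be integers, let $\delta\in(0,1/2)$, and let $q$ be $\eta$-soft with $\eta>0$. If

$$k\ge C\Delta\,\eta^{-3}\log^{15}(d/\delta),$$

then every schedule $\rho$ satisfies

$$\mathrm{TV}(Q_\rho,Q_U)\le\sqrt{\zeta_k(\rho)}+\delta+\frac{\mathrm{Tail}_\Delta(q)}{4\Delta}.\tag{1}$$

If $q$ has floor $c$ and is $G$-local for a graph of maximum degree at most $\Delta$, then $k\ge C\Delta c^{-3(\Delta+1)}\log^5(d/\delta)$ suffices.

Appendix D assembles the proof from the three lemmas of Section 4.

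**Corollary 4 (Control by path moments).** Fix $\eta>0$ and let $q$ be $\eta$-soft. Every schedule $k$-matched to $U$ has $\mathrm{TV}(Q_\rho,Q_U)\le2\delta$, for a degree $k$ of the following size:

- $O(\Delta\log^{15}(d/\delta))$ if $q$ is $\Delta$-sparse;
- $O(\log^{16}(d/\delta))$ if $\kappa_{ij}=O(e^{-a|i-j|})$ for a fixed $a>0$;
- $O((d/\delta)^{1/a}\log^{15}(d/\delta))$ if $\kappa_{ij}=O(|i-j|^{-a})$ for a fixed $a>1$.

For the last two cases, join positions at distance at most $\Delta/2$. The final term of (1) is then $O(de^{-a\Delta/2})$ or $O(d\Delta^{-a})$, and we choose $\Delta$ to make it at most $\delta$.

The masks do not determine the part of the order that matters. When each position is sensitive to the next, $k$ evenly spaced masks leave about $d/k$ sensitive pairs unresolved. Each of these pairs can change $Q_\pi$ by a constant. We next explain why the mixture $Q_\rho$ is controlled anyway.

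## 4 How Masks Replace the Order

Why can a schedule not hide a signal in the unresolved pairs? We show that any signal that survives the predictor's noise is visible in a few more masks.

Cut the reveal process into $8\Delta$ time windows. Sensitive pairs that fall in the same window form clusters of size $O(\log d)$. Given the windows, the output depends only on the order inside each cluster. Under $U$, these orders are independent and uniform.

For a law $P$, a reference law $\nu$ and an observation $F$, write

$$K_P(F)=\mathrm{KL}\big(\mathrm{Law}_P(F)\,\|\,\mathrm{Law}_\nu(F)\big).$$

### 4.1 Soft predictions lose order information

**Lemma 5 (Contraction on a cluster).** Let $\nu$ be uniform on $\mathfrak S_s$, and let $X$ be the output of a channel with input $\sigma\in\mathfrak S_s$. Suppose that exchanging two consecutive entries of $\sigma$ changes the law of $X$ by at most $1-\eta$ in total variation. Then for every $P$,

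$$K_P(X)\le(1-\varepsilon)K_P(\sigma),\qquad\varepsilon=\frac{\eta}{s^3(2+\log s)}.$$

The proof is in Appendix A. As a consequence, the text has no more divergence than an observation that shows each cluster's order independently with probability $1-\varepsilon$.

### 4.2 A random probe is almost as informative as the order

Divide a window into $n2^L$ slots. Regard the slots, from left to right, as the leaves of $n$ complete binary trees of depth $L$. A *configuration* $\xi$ consists of a slot for each of a fixed set of at most $s$ labelled points, together with an order for breaking ties. It determines an order $\sigma$ of the points. Let $\nu$ be uniform on configurations.

A *probe* $T$ contains a uniformly random set of $n$ nodes at each depth $0,\dots,L$, independently across depths. In particular, it contains every root. Its *view* $V_T(\xi)$ lists the points under each node of $T$ and under each child of such a node. It also includes the tie-breaking order. Apart from that order, a view is a function of at most $3n(L+1)$ masks.

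**Lemma 6 (Probe comparison).** If $\theta\in[1/2,1)$ and $n\ge64s^2(L+1)/(1-\theta)$, then every law $P$ on configurations satisfies

$$\mathbb E_T\,K_P(V_T)\ge\theta\,K_P(\sigma).\tag{2}$$

This is a less-noisy comparison in the sense of Körner & Marton (1977), at a fixed reference law. It holds even if $P$ places the points too close together for a typical probe to separate them, because the probe then detects the crowding. Appendix B proves it with an inverse-probability estimator (Horvitz & Thompson, 1952) whose corrections are all nonpositive.

### 4.3 Trading orders for probes

Lemma 6 concerns one cluster. Giving each cluster its own probe would use too many masks. The next lemma lets all clusters share a few probes.

A *system* is a random vector $(\xi_j)_j$ on a finite product space, with a law $P$ and a full-support product reference $\nu$. Each coordinate has an observable $\sigma_j(\xi_j)$ and views $V_{T,j}(\xi_j)$. The index $T$ has one fixed law on a finite set. We allow finitely many systems, indexed by $y$, with weights $p_y\ge0$ of total at most one. Put $\bar K(F)=\sum_yp_yK_{P^y}(F)$.

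**Lemma 7 (Exchange).** Suppose that every coordinate of every system satisfies (2) for all laws on that coordinate, and that $\mathrm{KL}(P^y\|\nu^y)\le B$ for all $y$. Let $0<\lambda<\theta\le1$, and let $\tilde\sigma$ show each $\sigma_j$ independently with probability $\lambda$ and a blank otherwise. For every integer $M\ge1$,

$$\bar K(\tilde\sigma)\le\max_{T_1,\dots,T_M}\bar K\big((V_{T_a,j})_{a\le M,\,j}\big)+\frac\theta\lambda\,B\exp\Big(-\frac M2\big(1-\tfrac\lambda\theta\big)^2\Big).\tag{3}$$

The proof, in Appendix C, assigns prices to orders and probes and maximizes a discounted divergence. Whenever orders are worth their price, (2) shows that another probe is too. A maximizer must therefore spend nearly the whole budget, at which point the discount is exponentially small.

## 5 When Few Moments Fail

Could a bounded degree, such as pairwise matching, already suffice? For windowed predictors with widespread order dependence, it fails as strongly as possible.

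### 5.1 A lower bound for each local predictor

**Theorem 8 (Nearly logarithmic degree is necessary).** Fix the alphabet, $\Delta\ge1$, $c>0$ and $\gamma\in(0,1/4)$. For each $d$, let $q$ have floor $c$ and be local for a graph of maximum degree at most $\Delta$. Suppose that $\kappa_{ij}\ge c$ for at least $cd$ pairs. Then there are schedules $\rho$ that are $k$-matched to $U$, with

$$k=\Big\lfloor\big(\tfrac14-\gamma\big)\frac{\log d}{\log\log d}\Big\rfloor,\qquad\text{such that}\qquad\mathrm{TV}(Q_\rho,Q_U)\to1.$$

The proof adapts the parity construction of Anonymous (2026, Theorem 22) to uniform reveal times and repeats it on many separated groups (Appendix E.1).

**Corollary 9 (An optimally trained model).** Let the data be the stationary symmetric Markov chain on $\{\pm1\}$ with neighbor correlation $a\in(0,1)$. Fix $r\ge1$. Among predictors that see only positions within distance $r$, the minimizer of the standard population loss has matching degree between $(\frac14-o(1))\log d/\log\log d$ and $O_{a,r}(\log^5d)$.

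Appendix E.2 verifies the hypotheses.

### 5.2 Each hypothesis is needed

**Proposition 10 (Polynomial regimes).**

(a) For all sufficiently large $\Delta<d$, some $\frac14$-soft, $\Delta$-sparse predictor has matching degree $\Omega(\Delta)$.

(b) Every $\Delta$-sparse predictor satisfies $\mathrm{TV}(Q_\rho,Q_U)\le2\Delta d/k^2$ when $k\ge2$ is even and $\rho$ is $k$-matched to $U$. Some 1-sparse predictor has matching degree $\Omega(\sqrt d)$.

(c) For some $\frac14$-soft, 1-sparse predictor, two schedules that are $\Omega(d)$-matched to each other have outputs at distance $1-o(1)$.

Part (a) shows that the linear dependence on $\Delta$ in Theorem 3 is optimal up to logarithms. With $\Delta=d-1$, it gives the first row of Table 1, and part (b) gives the second. Part (c) shows that the uniform reference cannot be replaced by an arbitrary schedule. The proofs are in Appendix E.3.

## 6 Conclusion

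For sparse, soft predictors, matching the standard sampler to polylogarithmic degree removes the effect of hidden path coupling, even at constant per-token inconsistency. No bounded degree does so.

The result is asymptotic, and its exponents are too large to give numerical guarantees at current sequence lengths. We have not tested whether pretrained models have a small discrepancy tail. Three questions remain open: the exact logarithmic exponent, whether bounded row sums $\sum_j\kappa_{ij}$ can replace sparsity, and what holds for value-dependent schedules.

## REFERENCES

Anonymous. Beyond local prediction frequencies: Hidden path coupling in masked diffusion. Submission to ICLR 2027, 2026.

A. Ashikhmin, G. Kramer, and S. ten Brink. Extrinsic information transfer functions: Model and erasure channel properties. *IEEE Transactions on Information Theory*, 50(11), 2004.

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

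C. Borgs, J. Chayes, J. Kahn, and L. Lovász. Left and right convergence of graphs with bounded degree. *Random Structures & Algorithms*, 42(1), 2013.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

A. Broder, M. Charikar, A. Frieze, and M. Mitzenmacher. Min-wise independent permutations. *Journal of Computer and System Sciences*, 60(3), 2000.

D. Dmitriev, Z. Huang, and Y. Wei. Efficient sampling with discrete diffusion models: Sharp and adaptive guarantees. arXiv:2602.15008, 2026.

E. Haramaty, C. H. Lee, and E. Viola. Bounded independence plus noise fools products. *SIAM Journal on Computing*, 47(2), 2018.

E. Hoogeboom, A. Gritsenko, J. Bastings, B. Poole, R. van den Berg, and T. Salimans. Autoregressive diffusion models. In *ICLR*, 2022.

D. Horvitz and D. Thompson. A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 47, 1952.

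J. Kim. Path-dependent denoising: A non-conservative field perspective on order collapse in diffusion language models. arXiv:2605.09303, 2026.

J. Körner and K. Marton. Comparison of two noisy channels. In *Topics in Information Theory*. North-Holland, 1977.

M. Madiman and P. Tetali. Information inequalities for joint distributions, with interpretations and applications. *IEEE Transactions on Information Theory*, 56(6), 2010.

J. Ou, S. Nie, K. Xue, F. Zhu, J. Sun, Z. Li, and C. Li. Your absorbing discrete diffusion secretly models the conditional distributions of clean data. In *ICLR*, 2025.

Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*. Springer, 2017.

A. Samorodnitsky. On the entropy of a noisy function. *IEEE Transactions on Information Theory*, 62(10), 2016.

L. Yao. Decoding in order-agnostic language models: Chain-rule deviation and uniform spreading. arXiv:2606.00997, 2026.

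## A Contraction on a cluster

### A.1 Standard entropy inequalities

For $f\ge0$, write $\mathrm{Ent}f=\mathbb Ef\log f-\mathbb Ef\log\mathbb Ef$. We use three facts.

**(F1)** For a function of independent variables $\tau_i$, we have $\mathrm{Ent}f\le\sum_i\mathbb E\,\mathrm{Ent}(f\mid\tau_{-i})$ (Boucheron et al., 2013, Chapter 4).

**(F2)** Under the uniform law on $N$ points, $\mathrm{Var}\sqrt f\le\mathrm{Ent}f\le(2+\log N)\,\mathrm{Var}\sqrt f$.

For the lower bound, normalize $\mathbb Ef=1$. Jensen's inequality gives $\mathrm{Ent}f\ge-2\log\mathbb E\sqrt f\ge1-(\mathbb E\sqrt f)^2$. The upper bound combines $\mathrm{Ent}\,h^2\le(\log N)\mathbb Eh^2$ with Rothaus's lemma, $\mathrm{Ent}\,g^2\le\mathrm{Ent}\,(g-\mathbb Eg)^2+2\mathrm{Var}\,g$ (Bakry et al., 2014, Lemma 5.1.4).

**(F3)** If $\nu$ is a product law and a random set $R$ contains each index with probability at most $\lambda$, then $\mathbb E_R\mathrm{KL}(P_R\|\nu_R)\le\lambda\,\mathrm{KL}(P\|\nu)$. This is Shearer's inequality for relative entropy (Madiman & Tetali, 2010).

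### A.2 Proof of Lemma 5

The case $s=1$ is trivial. Let $f=P/\nu$ and $g=\sqrt f$, with expectations taken under $\nu$. For $r<s$, let $\sigma^r$ be $\sigma$ with entries $r$ and $r+1$ exchanged. Define

$$\nabla_rg=g(\sigma^r)-g(\sigma),\qquad[\sigma]_r=\{\sigma,\sigma^r\},\qquad e_r=\mathbb E\,\mathrm{Ent}(f\mid[\sigma]_r).$$

The chain rule gives $K_P(\sigma)=K_P([\sigma]_r)+e_r$. By (F2), $e_r\ge\frac14\mathbb E(\nabla_rg)^2$.

The output laws at $\sigma$ and $\sigma^r$ share a component of mass $\eta$. So $X$ can be simulated from an observation that always shows $[\sigma]_r$ and shows $\sigma$ with probability $1-\eta$. Data processing gives

$$K_P(X)\le K_P(\sigma)-\eta e_r\qquad\text{for every }r.\tag{4}$$

It remains to find a large $e_r$. Realize $\sigma$ as the order of independent uniform times, and let $\sigma_{-i}$ be the order with $i$ deleted. Conditioning on less can only increase the expected conditional $\mathrm{Ent}$. Hence (F1) gives $\mathrm{Ent}f\le\sum_i\mathbb E\,\mathrm{Ent}(f\mid\sigma_{-i})$.

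Given $\sigma_{-i}$, the position of $i$ is uniform on $[s]$. If $g_1,\dots,g_s$ are the corresponding values of $g$, then

$$\mathrm{Var}(g\mid\sigma_{-i})\le\tfrac14\big(\max_rg_r-\min_rg_r\big)^2\le\frac s4\sum_{r<s}(g_{r+1}-g_r)^2.$$

The mean of the $r$th summand is $\mathbb E[(\nabla_rg)^2\mid\sigma_r=i]$. Its sum over $i$ is $s\,\mathbb E(\nabla_rg)^2$. By (F2),

$$K_P(\sigma)=\mathrm{Ent}f\le(2+\log s)\frac{s^2}4\sum_{r<s}\mathbb E(\nabla_rg)^2\le(2+\log s)\,s^3\max_re_r.$$

Substituting in (4) proves the lemma. □

### A.3 Local predictors with a floor

Suppose that $q$ has floor $c$ and is $G$-local with maximum degree at most $\Delta$. Let $X$ be a set of tokens generated in order $\sigma$ from a fixed context. We show that the conclusion of Lemma 5 holds with $\varepsilon=c^{\Delta+1}$, whatever the size of the set.

Flag each token independently with probability $c$. Draw flagged tokens uniformly and the others from the residual predictions, which are again $G$-local. Let $R$ consist of the unflagged tokens and their neighbors within the set.

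Given the flags, the law of $X$ depends on $\sigma$ only through its restriction to $R$. Each token lies in $R$ with probability at most $1-c^{\Delta+1}$. Now apply (F3) to independent uniform times reweighted by $f(\sigma)$, followed by data processing.

## B Proof of the probe comparison

### B.1 Configurations that a probe resolves

Call a node *critical* for $\xi$ if it is the lowest common ancestor of two points in the same tree. If the two points share a slot, this node is their leaf. There are fewer than $s$ critical nodes. Say that $T$ *resolves* $\xi$ if it contains all of them.

The view determines whether $T$ resolves $\xi$. It shows which pairs share a tree. Such a pair has its lowest common ancestor in $T$ exactly when some node of $T$ is a leaf holding both points or has one of them under each child. When $T$ resolves $\xi$, the view also determines the critical nodes and $\sigma$.

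Let $p(\xi)=\Pr_T(T\text{ resolves }\xi)$, which depends only on the critical nodes. Any $b\le s\le n/2$ given nodes at depth $h$ all lie in $T$ with probability

$$\prod_{a=0}^{b-1}\frac{n-a}{n2^h-a}\ge2^{-(h+1)b}.$$

Therefore

$$\frac1{p(\xi)}\le\prod_{v\text{ critical}}2^{\mathrm{depth}(v)+1}.\tag{5}$$

Let $\mathcal O(\xi)$ be the set of orders consistent with the assignment of points to trees. Its size $m(\xi)$ is the product of the factorials of the tree occupancies. We claim that

$$\beta:=\mathbb E_\nu\Big[\mathbf 1\{m>1\}\,\frac mp\Big]\le\frac{1-\theta}8.\tag{6}$$

Insert $b$ uniform points into one tree, one at a time. Each insertion creates at most one critical node, namely the new point's deepest common ancestor with an earlier point. Its lowest common ancestor with a given earlier point has depth $h$ with probability at most $2^{-h}$. With $a$ earlier points, the conditional expected factor added to (5) is thus at most $2a(L+1)$. So the tree contributes at most $(b-1)!\,(2(L+1))^{b-1}$ in expectation.

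A specified set of $b$ points shares a tree with probability $n^{1-b}$. Sum over the partitions of the points by tree that have a block of size at least two, and drop the requirement that the blocks be disjoint. This gives

$$\beta\le\exp\Big(\sum_{b=2}^s\binom sb\,b!\,(b-1)!\Big(\frac{2(L+1)}n\Big)^{b-1}\Big)-1.$$

Put $x=2s^2(L+1)/n\le(1-\theta)/32$. Since $\binom sb b!\,(b-1)!\le s^{2b-2}$, the $b$th term is at most $x^{b-1}$. Hence $\beta\le e^{2x}-1\le4x$, which proves (6).

### B.2 An unbiased test with a small exponential moment

Let $f$ be the density of the law of $\sigma$ under $P$ with respect to the uniform law. By continuity we may assume $f>0$. Set

$$\varphi=\theta\log f(\sigma),\qquad\varphi^+=\max_{\sigma'\in\mathcal O(\xi)}\theta\log f(\sigma'),\qquad z=\varphi^+-\varphi\ge0,$$

and define

$$\Gamma_T=\varphi^+-\frac zp\,\mathbf 1\{T\text{ resolves }\xi\}.$$

By Appendix B.1, $\Gamma_T$ is a function of the view. Also $\mathbb E_T\Gamma_T=\varphi$ for every $\xi$. The variational bound $\mathrm{KL}(P'\|\nu')\ge\mathbb E_{P'}\Gamma-\mathbb E_{\nu'}e^\Gamma+1$ gives

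$$\mathbb E_TK_P(V_T)\ge\theta K_P(\sigma)+1-\mathbb E_\nu\mathbb E_Te^{\Gamma_T}.$$

It suffices to show that $\mathbb E_\nu\mathbb E_Te^{\Gamma_T}\le1$.

For fixed $\xi$, the inequalities $1-u\le e^{-u}\le1-u+u^2/2$ for $u\ge0$ give

$$\mathbb E_Te^{\Gamma_T}-e^\varphi=e^{\varphi^+}\big(1-p+pe^{-z/p}-e^{-z}\big)\le e^{\varphi^+}\min\Big\{1,\frac{z^2}{2p}\Big\}.$$

We have $\min\{1,z^2/2\}\le4(1-e^{-z/2})^2$, because $1-e^{-z/2}$ is concave, increasing, and exceeds $1/2$ at $z=\sqrt2$. Also $|f^{\theta/2}-1|\le|\sqrt f-1|$, and $z=0$ when $m=1$. Hence

$$\mathbb E_Te^{\Gamma_T}-e^\varphi\le\frac4p\big(e^{\varphi^+/2}-e^{\varphi/2}\big)^2\le\frac{8\cdot\mathbf 1\{m>1\}}p\sum_{\sigma'\in\mathcal O(\xi)}\big(\sqrt{f(\sigma')}-1\big)^2.$$

Let $H=\mathbb E_\nu(\sqrt f-1)^2=2-2\mathbb E_\nu\sqrt f$. A uniformly random relabelling of the points preserves $\nu$, $m$ and $p$, and it makes each $\sigma'$ uniform. So the right side has $\nu$-expectation $8\beta H$.

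Finally, convexity in $\theta$ gives $f^\theta\le(2\theta-1)f+(2-2\theta)\sqrt f$. Thus $\mathbb E_\nu e^\varphi\le1-(1-\theta)H$. By (6),

$$\mathbb E_\nu\mathbb E_Te^{\Gamma_T}\le1-(1-\theta)H+8\beta H\le1.\qquad\square$$

## C Proof of the exchange lemma

Let $Z$ be the maximum in (3). A *state* is a tuple $(u;T_1,\dots,T_r)$ with $u\ge0$, $r\ge0$ and $u+r/M\le1$. In this state, each coordinate independently shows:

- $\sigma_j$, with probability $u$;
- $V_{T_a,j}$, with probability $1/M$ for each $a\le r$;
- a blank otherwise.

The choice of what is shown is also observed. Let $W$ be the whole observation and let $D=\bar K(W)$. Then $D$ is a polynomial in $u$, and $D\le B$. At $u=0$, data processing gives $D\le Z$. The state with $u=\lambda$ and $r=0$ has $D=\bar K(\tilde\sigma)$.

**The gain from one more probe.** Since $\nu^y$ is a product, replacing a blank at $j$ by an observable $F(\xi_j)$ increases the divergence by

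$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}_{P^y}(F\mid W_{-j})\,\|\,\mathrm{Law}_{\nu^y}(F)\big).$$

Write $I(F)$ for the sum of these terms over $j$ and $y$, with weights $p_y$. The divergence is multilinear in the coordinates' observation probabilities, so $\partial_uD=I(\sigma)$. This is the derivative identity behind the area theorem for erasure channels (Ashikhmin et al., 2004).

Suppose that $u+(r+1)/M\le1$. Introduce a new probe $T$, and raise its probability from $0$ to $1/M$ at the expense of blanks. Throughout this change, the original $W_{-j}$ is a function of the new one. By convexity of KL, the derivative of the divergence is therefore at least the value of $I(V_T)$ in the original state.

Apply (2) to each conditional law of $\xi_j$ given $W_{-j}$. This gives $\mathbb E_TI(V_T)\ge\theta I(\sigma)$. Hence some choice of $T_{r+1}$ gives a state with divergence

$$D'\ge D+\frac\theta M\,\partial_uD.\tag{7}$$

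**The maximizing state.** Assume that $\bar K(\tilde\sigma)>Z$, since otherwise there is nothing to prove. Put $b=1/\lambda-1/\theta>0$, so that $1+\theta b=\theta/\lambda$. Define

$$\Psi=(D-Z)\,e^{-bMu}\,(1+\theta b)^{-r}.$$

The states form finitely many compact intervals, so $\Psi$ attains a positive maximum. Among the maximizers, choose one with the largest $r$.

At this state $D>Z$, so $u>0$. Decreasing $u$ cannot increase $\Psi$, which gives $\partial_uD\ge bM(D-Z)$. If $u+(r+1)/M\le1$, then (7) gives a state with

$$D'-Z\ge(1+\theta b)(D-Z).$$

That state would be a maximizer with larger $r$, a contradiction. Therefore $Mu+r>M-1$.

Since $e^b\ge1+\theta b$, it follows that $\max\Psi\le B(\theta/\lambda)^{1-M}$. Compare this with the state $u=\lambda$, $r=0$, and write $x=b\lambda=1-\lambda/\theta$:

$$\bar K(\tilde\sigma)-Z\le\frac\theta\lambda B\,\big(e^x(1-x)\big)^M\le\frac\theta\lambda B\,e^{-Mx^2/2}.\qquad\square$$

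## D Proof of Theorem 3

We may assume $k<d$. Otherwise $\zeta_k(\rho)=\mathrm{KL}(\rho\|U)$, and Pinsker's inequality suffices.

If two orders differ by exchanging consecutive entries $i$ and $j$, their output laws are within $\kappa_{ij}$ in total variation. Indeed, they have the same prefix law and the same continuation kernel. The same holds when generation starts from any fixed context.

**Parameters.** Let $G$ attain $\mathrm{Tail}_\Delta(q)$. Set $\ell=\log(d/\delta)$ and

$$w=8\Delta,\qquad s=\lceil\log_2(3d/\delta)\rceil,\qquad L=\lceil\log_2(3d^2/\delta)\rceil,\qquad\varepsilon=\frac\eta{s^3(2+\log s)}.$$

For the last assertion of the theorem, instead let $G$ be the locality graph and take $\varepsilon=c^{\Delta+1}/2$. In both cases $\varepsilon\le1/2$. Put $\lambda=1-\varepsilon$, $\theta=1-\varepsilon/2$, and

$$n=\Big\lceil\frac{128s^2(L+1)}\varepsilon\Big\rceil,\qquad B=d\log(dn2^L),\qquad M=\Big\lceil\frac8{\varepsilon^2}\log\frac{18B}{\delta^2}\Big\rceil.$$

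For large $C$ we have $n\le k<d$, so $M=O(\varepsilon^{-2}\ell)$ and $3wn(L+1)M=O(\Delta\varepsilon^{-3}\ell^5)$. In the general case $\varepsilon^{-3}=O(\eta^{-3}\ell^{10})$. Thus in both cases the hypothesis on $k$ gives

$$3wn(L+1)M\le k.\tag{8}$$

**Step 1: reveal times.** Let $N=wn2^L$ and draw $\Pi\sim\rho$. Independently, sort $d$ independent uniform elements of $[N]$ as $t_1\le\dots\le t_d$, and set $\tau_{\Pi_r}=t_r$. Draw an independent uniform tie-breaking order $\omega$. Call the resulting law $\mathbb P_\rho$, and define $\mathbb P_U$ in the same way. Under $\mathbb P_U$, the $\tau_i$ are independent and uniform.

For a fixed threshold $t$, the set $\{i:\tau_i\le t\}$ is a mask of $\Pi$ whose size depends only on $(t_r)_r$. By convexity of KL:

> $(*)$ The sets at any $k$ fixed thresholds, together with $\omega$, have divergence at most $\zeta_k(\rho)$ between $\mathbb P_\rho$ and $\mathbb P_U$.

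Let $\hat\Pi$ sort the positions by $\tau$, breaking ties by $\omega$. Under either law, $\Pr(\hat\Pi\ne\Pi)\le d^2/(2N)\le\delta/6$.

**Step 2: clusters.** Split $[N]$ into $w$ equal consecutive windows, and let $y_i$ be the window containing $\tau_i$. Let $z_0$ be the divergence between the laws of $y$ under $\mathbb P_\rho$ and $\mathbb P_U$.

The *clusters* are the components of the subgraph of $G$ that keeps the pairs with $y_i=y_j$. Call $y$ *good* if every cluster has at most $s$ vertices. A vertex lies in at most $(e\Delta)^s$ connected sets of size $s+1$ (Borgs et al., 2013, Lemma 2.1). Hence

$$\mathbb P_U(y\text{ is not good})\le d(e\Delta/w)^s\le d2^{-s}\le\delta/3.$$

List the clusters as $C_1,\dots,C_m$, first by window and then by least vertex. Let $\sigma_j$ be the order of $C_j$ in $\hat\Pi$. Let $\Pi^*$ be the concatenation of $\sigma_1,\dots,\sigma_m$.

Any pair inverted between $\hat\Pi$ and $\Pi^*$ lies in one window and in two different clusters, so it is not in $G$. We can transform one order into the other by exchanging each inverted pair once. This gives

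$$\mathrm{TV}(Q_{\hat\Pi},Q_{\Pi^*})\le e(y):=\sum_{\{i,j\}\notin G,\ y_i=y_j}\kappa_{ij},\qquad\mathbb E_U\,e(y)=\frac{\mathrm{Tail}_\Delta(q)}w.$$

**Step 3: from text to erasures.** Fix a good $y$ with $\mathbb P_\rho(y)>0$. Let $\xi_j$ consist of the slots of $C_j$ within its window and the restriction of $\omega$ to $C_j$. Let $P^y$ and $\nu^y$ be the conditional laws of $(\xi_j)_j$ under $\mathbb P_\rho$ and $\mathbb P_U$. Then $\nu^y$ is a uniform product law, and $\mathrm{KL}(P^y\|\nu^y)\le B$.

Generate $X$ along $\Pi^*$. Let $\tilde\sigma_j$ equal $\sigma_j$ with probability $\lambda$ and a blank otherwise, independently over $j$. Fix $j$ and put

$$Y=(X_{C_1},\dots,X_{C_{j-1}},\tilde\sigma_{j+1},\dots,\tilde\sigma_m).$$

Under $\nu^y$, the order $\sigma_j$ is uniform and independent of $Y$. Given $Y$, the block $X_{C_j}$ is obtained from $\sigma_j$ by the same channel under both laws. Lemma 5 or Appendix A.3 applies to this channel. Therefore

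$$K_{P^y}(Y,X_{C_j})\le K_{P^y}(Y)+\lambda\,\mathbb E\,\mathrm{KL}\big(\mathrm{Law}_{P^y}(\sigma_j\mid Y)\,\|\,\mathrm{Unif}\big)=K_{P^y}(Y,\tilde\sigma_j).$$

Applying this for $j=m,m-1,\dots,1$ gives $K_{P^y}(X)\le K_{P^y}(\tilde\sigma)$.

**Step 4: from erasures to masks.** Use the same probe in every window, and give each good $y$ the weight $p_y=\mathbb P_\rho(y)$. By Lemma 6, every cluster satisfies (2).

Fix probes $T_1,\dots,T_M$. They define at most $3wn(L+1)M$ thresholds, which do not depend on $y$ and include the window boundaries. The sets at these thresholds, together with $\omega$, determine $y$ and all the views. By (8), $(*)$ and the chain rule, the maximum in (3) is at most $\zeta_k(\rho)-z_0$.

We have $\theta/\lambda\le2$ and $1-\lambda/\theta\ge\varepsilon/2$. Lemma 7 and Step 3 now give

$$\bar K(X)\le\zeta_k(\rho)-z_0+2Be^{-M\varepsilon^2/8}\le\zeta_k(\rho)-z_0+\delta^2/9.\tag{9}$$

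**Step 5: total variation.** Couple the two laws of $y$ maximally. By Pinsker's inequality, they disagree with probability at most $\sqrt{z_0/2}$. The law of $y$ on the agreement event is dominated by both marginals.

On that event, we bound the errors of Step 2 under $\mathbb P_U$. We bound the remaining conditional distance under $\mathbb P_\rho$, using Pinsker's and Jensen's inequalities. Including the ties from Step 1,

$$\mathrm{TV}(Q_\rho,Q_U)\le\frac\delta3+\sqrt{\frac{z_0}2}+\frac\delta3+\frac{2\,\mathrm{Tail}_\Delta(q)}w+\sqrt{\frac{\bar K(X)}2}.$$

By (9), the two square roots sum to at most $\sqrt{z_0+\bar K(X)}\le\sqrt{\zeta_k(\rho)}+\delta/3$. This proves (1). □

## E Lower bounds

In this appendix, reveal times are continuous. Sorting independent uniform times $\tau_i\in[0,1]$ gives $U$. Reweighting the times by a density gives another schedule.

**Swap principle.** Fix a family of disjoint time intervals and a set $\mathcal A$ of at most $k$ edges. An edge $(S,i)$ can occur only at step $|S|+1$. Call an interval *touched* if it contains the time of one of these steps. At most $k$ intervals are touched, and the sorted times determine which.

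Exchanging two times inside an untouched interval preserves the sorted times. It also preserves the revealed set and the target of every step outside that interval. Hence it preserves the event that $\mathcal A$ lies on the order.

### E.1 Proof of Theorem 8

**Separated pairs.** Let $R=\lceil2\log d/\log\log d\rceil$. Graph balls of radius $O(R)$ have size $d^{o(1)}$. A greedy choice therefore gives $d^{1-o(1)}$ pairs $\{i,j\}$ with $\kappa_{ij}\ge c$ and disjoint radius-$R$ neighborhoods.

Fix one such pair. By locality, there is a context $x_A$ that attains $\kappa_{ij}$, with $A$ contained in the other neighbors of $i$ and $j$. Choose an event $E$ for $(X_i,X_j)$ whose probability in this context is larger by at least $c$ when $i$ is revealed first.

Let $A'$ be the radius-two neighborhood of the pair with $A\cup\{i,j\}$ removed. For an interval $J\subseteq[1/3,2/3]$, define

$$h=\operatorname{sign}(\tau_j-\tau_i)\,\mathbf 1\{\tau_i,\tau_j\in J\}\prod_{v\in A}\mathbf 1\{\tau_v<\tfrac13\}\prod_{v\in A'}\mathbf 1\{\tau_v>\tfrac23\}.$$

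Realize generation with one independent random seed per position. Let $\psi=\mathbf 1\{X_A=x_A,\ (X_i,X_j)\in E\}$. Let $\tilde\psi$ be the same indicator when only the radius-$R$ neighborhood is generated, with the same times and seeds.

When $h\ne0$, the tokens of $A\cup\{i,j\}$ see no tokens outside that set, and $A$ is generated first. By the floor, the event $X_A=x_A$ has conditional probability bounded below by a constant. This probability does not depend on $\tau_i$ or $\tau_j$. Consequently,

$$\mathbb E_U[h\tilde\psi]\ge c_1|J|^2,\tag{10}$$

where $c_1>0$ depends only on $c$, $\Delta$ and the alphabet.

**The schedule.** Split $[1/3,2/3]$ into $k+1$ equal intervals. Form $d^{1-o(1)}$ disjoint groups of $k+1$ chosen pairs. Within each group, assign one pair to each interval. For a group $g$, let $H_g$, $\Psi_g$ and $\tilde\Psi_g$ be the products of its functions $h$, $\psi$ and $\tilde\psi$. Define $\rho$ by the nonnegative density $\prod_g(1+H_g)$.

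Fix a set $\mathcal A$ of at most $k$ edges, and expand this product. Each nonconstant term contains some $H_g$. On the support of the term, take the first untouched interval and exchange the times of the pair of $g$ assigned to it.

This map is a measure-preserving involution. It reverses the sign of the term and preserves the event that $\mathcal A$ lies on the order. So the term integrates to zero on that event. Taking $\mathcal A=\varnothing$ shows that the density has mass one. The general case shows that $\rho$ is $k$-matched to $U$.

**The test.** The indicators $\tilde\Psi_g$ are independent under both laws. By (10),

$$\mathbb E_\rho\tilde\Psi_g-\mathbb E_U\tilde\Psi_g=\mathbb E_U[H_g\tilde\Psi_g]\ge\Big(\frac{c_1}{9(k+1)^2}\Big)^{k+1}=d^{-1/2+2\gamma+o(1)}.$$

Threshold $\sum_g\tilde\Psi_g$ midway between its two means. By Hoeffding's inequality, this test errs with probability at most $\exp(-d^{4\gamma-o(1)})$ under either law.

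If the graph has no path of $R$ vertices with increasing times, then every $\psi$ equals its $\tilde\psi$. A path meets the neighborhoods of at most $R$ groups, and each group's density factor is at most two. So under either law, such a path exists with probability at most $d(2\Delta)^R/R!=o(1)$. The statistic $\sum_g\Psi_g$ is a function of the output alone, and it therefore separates $Q_\rho$ from $Q_U$. □

### E.2 Proof of Corollary 9

Let $\mu$ be the data law. The standard loss is a positive combination of the cross-entropies on all edges. Its minimizer in the windowed class is

$$q_i(\cdot\mid x_S)=\mu\big(X_i\in\cdot\mid x_{S\cap[i-r,i+r]}\big).$$

Each prediction is an average of conditionals given all other tokens, so all its probabilities are at least $(1-a)^2/4$.

For $r<i<d$, take $S=\{i-r\}$ and $x_{i-r}=1$. If $i$ is revealed before $i+1$, then $X_{i+1}$ has mean $a^{r+1}$. In the other order, position $i+1$ sees nothing, and its mean is zero. Thus $\kappa_{i,i+1}\ge a^{r+1}/2$. Theorem 8 and the last assertion of Theorem 3 now apply with $\Delta=2r$. □

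### E.3 Proof of Proposition 10

The Gilbert–Varshamov bound gives, for large $m$, a binary linear code of length $m$, codimension at most $m/8$ and distance greater than $c_0m$, with $c_0>0$ absolute. Its dual $\mathcal C$ has at most $2^{m/8}$ words. Any $\lfloor c_0m\rfloor$ coordinates of a uniform word of $\mathcal C$ are independent and uniform.

**(a)** Take a set $I$ of $2m$ positions, where $m=\lfloor(\Delta+1)/2\rfloor$. A token in $I$ outputs $|S\cap I|+1$ with probability $1/2$ and zero otherwise. All other tokens output zero. This predictor is $\frac14$-soft and $\Delta$-sparse.

Let $b_a$ indicate whether the $(2a-1)$th revealed member of $I$ has a smaller index than the $(2a)$th. Draw a uniform order. Then exchange the two members of these pairs as needed to make $b$ an independent uniform word of $\mathcal C$.

Given everything except the orientations of these pairs, $b$ is uniform under $U$, and each edge indicator depends on at most one bit. So the new schedule is $\lfloor c_0m\rfloor$-matched to $U$.

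The output shows $b_a$ whenever both tokens of the pair are nonzero. These events are independent of each other and of $b$, and each has probability $1/4$. Consider the event that at least $m/5$ bits are shown and that they extend to a word of $\mathcal C$. It has probability $1-e^{-\Omega(m)}$ under the new schedule and at most $2^{m/8-m/5}$ under $U$.

**(b), upper bound.** Let $G$ witness sparsity. Two orders that agree on every pair of $G$ are connected by exchanges of consecutive pairs outside $G$. Hence they have the same output law.

Attach sorted uniform times to the order, use $k/2$ equal windows, and let $y$ record the windows. Fix a value of $y$ for which at most $k/2$ pairs of $G$ share a window, and fix an orientation of those pairs. Together they determine the output law.

Given the sorted times, the indicator of this event is a product of at most $k$ mask indicators and precedence indicators. Each of these is a sum of edge indicators. So the event has the same probability under $\rho$ and $U$.

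Under $U$, the expected number of pairs of $G$ sharing a window is at most $\Delta d/k$. By Markov's inequality, the remaining values of $y$ have total probability at most $2\Delta d/k^2$.

**(b), lower bound.** Form $m=\lfloor d/2\rfloor$ pairs $\{2a-1,2a\}$. Each token outputs whether its partner is already revealed, and an unpaired token outputs zero. Then $\chi=\prod_a\operatorname{sign}(\tau_{2a}-\tau_{2a-1})$ is a function of the output.

Split $[0,1]$ into $n=\lfloor\sqrt m\rfloor$ equal intervals. Call an interval *occupied* if it contains both times of some pair. Each interval is occupied with probability at least $1-1/e$. These events are pairwise negatively correlated, since $(1-2/n^2)^m\le(1-1/n^2)^{2m}$. By Chebyshev's inequality, the event $F$ that at least $n/2$ intervals are occupied has probability $1-o(1)$.

Define $\rho$ by the density $1+\chi\mathbf 1_F$, and let $k<n/2$. On $F$, exchange the times of the lowest-indexed pair in the first occupied untouched interval. This involution preserves $F$ and reverses $\chi$. By the swap principle, $\rho$ is $k$-matched to $U$.

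Finally, $\mathbb E_\rho\chi=\mathbb P_U(F)$ and $\mathbb E_U\chi=0$. So the output distance is at least $1/2-o(1)$.

**(c)** Let $m=\lfloor d/2\rfloor$. Reveal the pair $\{2a-1,2a\}$ at steps $2a-1$ and $2a$, with orientation $b_a$. With probability $1/2$, a token reports whether its partner is revealed. Otherwise it outputs a third symbol. This predictor is $\frac14$-soft and 1-sparse.

Draw $b$ uniformly from $\{0,1\}^m$ for one schedule and from $\mathcal C$ for the other. Each edge indicator depends on at most one bit, so the schedules are $\lfloor c_0m\rfloor$-matched. The test from (a) separates their outputs. □
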